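# A necessary and sufficient copula condition for the weak joint stochastic dominance with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random variable $X$ is smaller than $Y$ in the weak joint stochastic dominance if $X-Y$ is stochastically smaller than $Y-X$. Belzunce and Martínez-Riquelme derived this relation from the usual stochastic order under a copula condition that, as we show, only symmetric copulas satisfy. We extend their theorem to arbitrary copulas. For each copula and each distortion $h$, we compute the largest violation of the dominance among all marginals with $G\le h\circ F$, which gives a necessary and sufficient condition. We also characterize the copulas for which some distortion works, obtain exact thresholds for Archimax copulas, and determine the marginals that are ordered under every copula. The results are applied to asymmetric models of extreme losses.

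## 1 Introduction

Stochastic orders are the standard way of saying that one risk, return or lifetime is larger than another. Given random variables $X$ and $Y$ with distribution functions $F$ and $G$, the usual stochastic order $X\le_{\rm st}Y$ holds if $F\ge G$ (see Shaked and Shanthikumar, 2007). This order ignores how the variables vary together. For this reason Shanthikumar and Yao (1991) introduced the joint stochastic order $X\le_{\rm st:j}Y$. It requires $E[g(X,Y)]\le E[g(Y,X)]$ for every Borel function $g$ such that $g(x,y)-g(y,x)$ is increasing in $x$ and the expectations are finite. Montes et al. (2020) and Belzunce and Martínez-Riquelme (2023) studied the weaker condition $X-Y\le_{\rm st}Y-X$, called weak joint stochastic dominance and denoted by $X\le_{\rm st:wj}Y$.

A basic question is when an ordering of the marginals implies the joint comparison. Montes et al. (2020) treated independent, comonotone and Archimedean dependence. Belzunce and Martínez-Riquelme (2023, Theorem 2.9 in the arXiv version) proved that $X\le_{\rm st}Y$ implies $X\le_{\rm st:wj}Y$ if $(X,Y)$ is absolutely continuous and its copula $C$ satisfies

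$$\partial_1C(u,v_1)\le \partial_2C(v_2,u)\quad\text{for all }u\text{ and all }v_1\le v_2. \tag{1}$$

Let us take $v_1=v_2=v$ in (1). The Lipschitz functions $u\mapsto C(u,v)$ and $u\mapsto C(v,u)$ then have ordered derivatives, and they agree at $0$ and at $1$. Hence they coincide, so (1) holds only for symmetric copulas. This leaves out some common models.

**Example 1.** Two risks exposed to a common shock have the Marshall–Olkin copula $C(u,v)=\min\{u^{1-\alpha}v,\,uv^{1-\beta}\}$. For $\alpha=0.6$ and $\beta=0.2$, condition (1) fails. We will see that $G\le F$ is not enough for $X\le_{\rm st:wj}Y$, and that $G\le F^\lambda$ is enough exactly when $\lambda\ge 5/4$.

Sufficient copula conditions for joint orders were also given by Pellerey and Zalzadeh (2015) and, for a joint bidirectional order, by López-Díaz et al. (2026). We do not claim the sufficiency of symmetry as new. For asymmetric copulas, Pellerey and Spizzichino (2016) studied a weak joint hazard rate order. The closest result to ours is due to De Santis et al. (2015), who found the minimum of $P(X\le Y)$ under $F\ge G$ for any given copula. That is a comparison of $X-Y$ with the single threshold $0$, and its value at $F=G$ is the same for all continuous $F$. At other thresholds the value depends on $F$, and the worst marginal has to be found.

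Our aim is to solve this problem for every copula, with $G\le F$ replaced by $G\le h\circ F$ for an arbitrary distortion $h$. Section 2 contains the main result, Theorem 4, which gives the exact worst case. In the same section we prove a converse to the theorem of Belzunce and Martínez-Riquelme, identify the copulas that admit a valid distortion, and solve the Archimax case. In Section 3 we remove all assumptions on the copula. Section 4 applies the results to dependent losses, and Section 5 lists some questions that remain open.

## 2 Stochastic dominance under an arbitrary copula

Throughout, increasing means non-decreasing and $(U,V)$ has distribution function $C$. A vector with copula $C$ and marginals $F$ and $G$ is realized as $(X,Y)=(F^{-1}(U),G^{-1}(V))$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. No continuity is assumed. We measure the failure of the dominance by

$$\delta(X,Y)=\sup_{t\ge0}\,\{P(X-Y>t)-P(Y-X>t)\}\ge 0 .$$

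At $t<0$, the expression in braces equals its left limit at $-t$. Therefore $X\le_{\rm st:wj}Y$ if and only if $\delta(X,Y)=0$.

**Definition 2.** A *distortion* is an increasing bijection $h$ of $[0,1]$. Given $C$ and $h$, let

$$D(a,b)=h(a)-a+C(a,h(b))-C(b,h(a)),\qquad 0\le a\le b\le1 .$$

A *chain* consists of numbers $0<a_1<\dots<a_n$ and $b_1<\dots<b_n<1$ with $a_i\le b_i$. We define

$$\Delta(C,h)=\sup\Big\{\sum_{i=1}^nD(a_i,b_i)-\sum_{i=1}^{n-1}D(a_i,b_{i+1})\Big\}, \tag{2}$$

where the supremum is over all chains, and the empty chain has value $0$.

First we need to know which regions of the plane a change of scale can detect. Let $(X,Y)$ take values in $I^2$, where $I$ is an open interval. We call a Borel set $A\subseteq\{(x,y)\in I^2:x>y\}$ *monotone* if its points stay in $A$ when $x$ increases and $y$ decreases within $I$. A *staircase* is a finite union of quadrants $Q(a,b)=\{x>b,\ y\le a\}$ with $a\le b$ in $I$. We write

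$$\nu(A)=P((X,Y)\in A)-P((Y,X)\in A).$$

Comparisons of paired data that are invariant under a common change of scale go back at least to Snijders (1981). The construction below is the classical solution of Abel's functional equation, and is a continuous analogue of the representation of semiorders by Scott and Suppes (1958).

**Proposition 3.** *With $\phi$ ranging over the increasing functions from $I$ to $\mathbb R$,*

$$\sup_\phi\delta(\phi(X),\phi(Y))=\sup_{A\ \rm monotone}\nu(A)=\sup_{A\ \rm staircase}\nu(A).$$

*The first supremum may be restricted to bijections with locally Lipschitz inverse. The common value is $0$ if and only if $X\le_{\rm st:j}Y$.*

*Proof.* After an increasing diffeomorphism we may assume $I=\mathbb R$. Staircases are monotone, and so are the sets $\{\phi(x)-\phi(y)>t\}$ for $t\ge0$. Hence the middle supremum is at least as large as the other two.

Conversely, let $A$ be monotone and nonempty, and let $\varepsilon>0$. Choose a nonempty compact set $K\subseteq A$ with $P((X,Y)\in A\setminus K)<\varepsilon$. Let $K^+$ consist of the points with $x\ge x_0$ and $y\le y_0$ for some $(x_0,y_0)\in K$. Since $K\subseteq K^+\subseteq A$, we have $\nu(K^+)\ge\nu(A)-\varepsilon$. Put $d=\min_K(x_0-y_0)>0$ and take $0<\eta<\min\{1,d/2\}$.

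Finitely many of the quadrants $Q(y_0+\eta,x_0-\eta)$, with $(x_0,y_0)\in K$, cover $K$. Their union is a staircase $A_\eta\supseteq K^+$. Next, let

$$\tau(y)=\min_{(x_0,y_0)\in K}\Big\{x_0-\eta+\max\big(\eta(y-y_0),\,(y-y_0)/\eta\big)\Big\}.$$

The difference quotients of $\tau$ lie in $[\eta,1/\eta]$, and $\tau(y)\ge y+d/2$. So $\tau$ is an increasing bijection, and the intervals $[\tau^k(0),\tau^{k+1}(0))$, $k\in\mathbb Z$, partition $\mathbb R$. Define $\phi(y)=y/\tau(0)$ on $[0,\tau(0))$, and extend it by $\phi(\tau(y))=\phi(y)+1$. Then $\phi$ is a locally bi-Lipschitz increasing bijection, and

$$B_\eta:=\{\phi(x)-\phi(y)>1\}=\{x>\tau(y)\}\supseteq K^+ .$$

If $(x,y)\in B_\eta$, then some $(x_0,y_0)\in K$ satisfies

$$x-x_0+\eta>\eta(y-y_0)\quad\text{and}\quad y-y_0<\eta(x-x_0+\eta).$$

By compactness, a point that lies in $B_\eta$ along a sequence $\eta\to0$ lies in $K^+$. The same is true of $A_\eta$. Thus both indicators converge pointwise to that of $K^+$, and both $\nu(A_\eta)$ and $\nu(B_\eta)$ tend to $\nu(K^+)$. This proves the equalities.

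Finally, for monotone $A$, the indicator $g=1_A$ is allowed in the definition of $\le_{\rm st:j}$. So $X\le_{\rm st:j}Y$ implies $\nu(A)\le0$. For any allowed $g$, the function $k(x,y)=g(x,y)-g(y,x)$ is antisymmetric and increasing in $x$. Hence the sets $\{k>s\}$, $s\ge0$, are monotone, and the converse follows from $E[k(X,Y)]=\int_0^\infty\nu(\{k>s\})\,ds$. ∎

We can now state the main result.

**Theorem 4.** *Let $C$ be any copula and $h$ any distortion. Over the vectors $(X,Y)$ with copula $C$,*

$$\sup\{\delta(X,Y):\ G\le h\circ F\}=\Delta(C,h). \tag{3}$$

*The supremum is unchanged if we require that $G=h\circ F$, with $F$ absolutely continuous and strictly increasing. Moreover, the following statements are equivalent:*

*(a) $\Delta(C,h)=0$;*

*(b) $X\le_{\rm st:wj}Y$ whenever $G\le h\circ F$;*

*(c) $X\le_{\rm st:j}Y$ whenever $G\le h\circ F$.*

*Proof.* Let $W=h^{-1}(V)$, and let $\nu$ be associated with $(U,W)$ on $I=(0,1)$. Then

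$$\nu(Q(a,b))=P(U>b,\,V\le h(a))-P(U\le a,\,V>h(b))=D(a,b). \tag{4}$$

After removing redundant quadrants, the corners of a staircase $A$ form a chain. The indices $i$ for which a given point lies in $Q(a_i,b_i)$ are consecutive, and therefore

$$1_A=\sum_{i=1}^n1_{Q(a_i,b_i)}-\sum_{i=1}^{n-1}1_{Q(a_i,b_{i+1})}.$$

So the common value in Proposition 3 for $(U,W)$ is $\Delta(C,h)$.

If $\phi:(0,1)\to\mathbb R$ is an increasing bijection with locally Lipschitz inverse, then $(\phi(U),\phi(W))$ has copula $C$ and marginals $F=\phi^{-1}$ and $G=h\circ F$. Hence the restricted supremum is at least $\Delta(C,h)$.

Now let $G\le h\circ F$ be arbitrary. From $V\le G(Y)\le h(F(Y))$ we get $Y\ge F^{-1}(W)$. Given a monotone set $A\subseteq\mathbb R^2$, the set $B=\{(u,w):(F^{-1}(u),F^{-1}(w))\in A\}$ is monotone, and

$$P((X,Y)\in A)\le P((U,W)\in B),\qquad P((Y,X)\in A)\ge P((W,U)\in B).$$

Thus $P((X,Y)\in A)-P((Y,X)\in A)\le\Delta(C,h)$. Taking $A=\{x-y>t\}$ proves (3). By Proposition 3, the same bound shows that (a) implies (c). Finally, (c) implies (b), and (b) implies (a) by (3). ∎

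**Remark 5.** For continuous and strictly increasing marginals, no scale-free hypothesis can improve on Theorem 4. Consider a hypothesis on $(F,G)$ that is preserved when the same increasing bijection is applied to both variables, as the usual, hazard rate and likelihood ratio orders are. If it admits one such pair $(F,G)$, it admits all pairs $(F',h\circ F')$ with $h=G\circ F^{-1}$ and $F'$ continuous and strictly increasing. So it can guarantee $X\le_{\rm st:wj}Y$ only if $\Delta(C,h)=0$.

Let us return to the hypothesis $X\le_{\rm st}Y$, which is the case $h=\mathrm{id}$. Every asymmetric copula violates the conclusion by at least its non-exchangeability (see Nelsen, 2007), and it fails already for lognormal marginals.

**Theorem 6.** *(i) If $C$ is symmetric, then $\Delta(C,\mathrm{id})=0$. For every copula,*

$$\Delta(C,\mathrm{id})\ge\max_{u,v}|C(u,v)-C(v,u)|.$$

*(ii) Let $(Z_1,Z_2)$ have standard normal marginals and an asymmetric copula. In each bounded interval there are only finitely many $\sigma>0$ such that $e^{\sigma Z_1}\le_{\rm st:wj}e^{\sigma Z_2}$.*

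*Proof.* (i) Here $D(a,b)=C(a,b)-C(b,a)$, which vanishes if $C$ is symmetric. For $0<a<b<1$, the chain with the single corner $(a,b)$ has value $D(a,b)$. The chain with corners $(a,a)$ and $(b,b)$ has value $-D(a,b)$.

(ii) Stochastically ordered variables with equal finite means have the same law. So the dominance at $\sigma$ makes $e^{\sigma Z_1}-e^{\sigma Z_2}$ symmetric. Put $M=(Z_1+Z_2)/2$ and $N=(Z_1-Z_2)/2$. For every odd $k$ we obtain

$$E\big[e^{k\sigma M}\sinh^k(\sigma N)\big]=0 .$$

The left side is an entire function of $\sigma$, because $M$ and $N$ have all exponential moments. If it vanishes on an infinite bounded set, all its Taylor coefficients vanish. The coefficient of $\sigma^{k+j}$ is $(k^j/j!)E[M^jN^k]$ plus a linear combination of the moments $E[M^{j-2i}N^{k+2i}]$ with $1\le i\le j/2$. Induction on $j$ gives $E[M^jN^k]=0$ for all $j$ and all odd $k$.

Hence $(M,N)$ and $(M,-N)$ have the same moments. Their moment generating functions are finite, so they have the same law. Then $(Z_1,Z_2)$ is exchangeable, a contradiction. ∎

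A distortion is therefore unavoidable outside the symmetric case. The next result is the distorted form of (1). It shows that, for densities bounded below, a small asymmetry needs only a small distortion.

**Proposition 7.** *Let $h\le\mathrm{id}$, and suppose that for each $v$*

$$\partial_1C(u,h(v))\le\partial_2C(v,u)\quad\text{for almost all }u\le v. \tag{5}$$

*Then $\Delta(C,h)=0$. In particular, suppose that $C$ has a density $c\ge m>0$ with $|c(u,v)-c(v,u)|\le m\varepsilon$, where $0\le\varepsilon<1$. Then we can take $h(v)=v-\varepsilon\min\{v,1-v\}$.*

*Proof.* Let $A$ be the staircase of a chain and put $a_0=0$. Since $W\ge V$, we have $P((U,W)\in A)\le P((U,V)\in A)$. Splitting $A$ into the strips $\{u>b_i,\ a_{i-1}<w\le a_i\}$ gives

$$\nu(A)\le\sum_{i=1}^n\int_{a_{i-1}}^{a_i}\{\partial_1C(u,h(b_i))-\partial_2C(b_i,u)\}\,du\le0 .$$

For the last claim, the right side of (5) minus its left side is

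$$\int_0^v\{c(w,u)-c(u,w)\}\,dw+\int_{h(v)}^vc(u,w)\,dw .$$

The first integrand has integral $0$ over $[0,1]$, so the first term is at least $-m\varepsilon\min\{v,1-v\}$. The second is at least $m\varepsilon\min\{v,1-v\}$. ∎

Next we determine how far the extension reaches. Whether some distortion works depends only on where the support of the copula touches the boundary of the square. For $E\subseteq[0,1]^2$, let $E^T=\{(v,u):(u,v)\in E\}$.

**Theorem 8.** *Let $S$ be the support of $C$, and let*

$$E_1=\{(1,0)\},\qquad E_2=(0,1]\times\{0\},\qquad E_3=\{1\}\times[0,1).$$

*There is a distortion $h$ with $\Delta(C,h)=0$ if and only if, for $i=1,2,3$, the set $S$ meets $E_i^T$ whenever it meets $E_i$. In particular, such a distortion exists for every copula with full support.*

*Proof.* Suppose that $\Delta(C,h)=0$. By (4),

$$P(U>b,\,V\le h(a))\le P(U\le a,\,V>h(b)),\qquad 0<a\le b<1 .$$

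If $(u,0)\in S$ with $u>0$, fix $b\in(0,u)$ and let $a\to0$. The left side stays positive, so by compactness $S$ meets $\{0\}\times[h(b),1]$. If $u=1$, we can also let $b\to1$, and we get $(0,1)\in S$. If $(1,v)\in S$ with $v<1$, fix $a<1$ with $h(a)>v$ and let $b\to1$. Then $S$ meets $[0,a]\times\{1\}$. This proves necessity.

For sufficiency we construct $h$ such that $p\le q$ for every monotone $A$, where $p=P((U,W)\in A)$ and $q=P((W,U)\in A)$.

*Case 1: $(0,1)\in S$.* Put $c=4/5$ and $\kappa(s)=P(U\le s,V>1-s)$. The function $\kappa$ is continuous, increasing and positive for $s>0$, and $\kappa(c)\ge3/5$. On $[0,c]$, the function $\eta(s)=s\kappa(s)/(4\kappa(c))$ is continuous and strictly increasing, with $\eta(c)=1-c$ and $\eta\le\kappa/3$. Define the distortion $h$ by

$$h(s)=\eta(s),\qquad h(1-\eta(s))=1-s,\qquad 0\le s\le c .$$

Consider the points $z_s=(1-\eta(s),s)$ for $0<s\le c$.

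- If $z_s\notin A$, then $A\subseteq\{u>1-\eta(s)\}\cup\{w<s\}$, so $p\le2\eta(s)$.
- If $z_s\in A$, then $q\ge P(W\ge1-\eta(s),\,U\le s)=\kappa(s)$.

The point $z_c$ lies on the diagonal, so it is not in $A$. Let $s_0=\sup\{s:z_s\in A\}$, with $s_0=0$ if this set is empty. By continuity, $p\le2\eta(s_0)\le\kappa(s_0)\le q$.

*Case 2: $(0,1)\notin S$.* By hypothesis, $(1,0)\notin S$. Take $0<\varepsilon<1/4$ and $c=1-\varepsilon$, with $\varepsilon$ so small that:

- $S$ misses $[1-2\varepsilon,1]\times[0,2\varepsilon]$;
- $S$ meets $\{0\}\times(\varepsilon,1]$ if it meets $E_2$;
- $S$ meets $[0,c)\times\{1\}$ if it meets $E_3$.

We first construct a continuous, strictly increasing $h$ on $[0,c]$, with $h(0)=0$ and $h(c)=\varepsilon$, such that

$$P(U\le c,\,V<h(U))=0\quad\text{or}\quad 2h(a)\le P(U\le a,\,V>\varepsilon)\ \text{ for all }a\le c. \tag{6}$$

If $S$ meets $E_2$, then $m(a)=P(U\le a,V>\varepsilon)$ is positive for $a>0$, and $m(c)\ge1-2\varepsilon\ge2\varepsilon$. So $h(a)=\varepsilon a\,m(a)/(c\,m(c))$ satisfies the second alternative.

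Otherwise, $r(a)=\min\{v:(u,v)\in S,\ u\ge a\}$ is positive and increasing on $(0,1]$, and $r(1-2\varepsilon)>\varepsilon$. Put $h(a)=\int_0^a\min\{r(s),\varepsilon\}\,ds$ for $a\le1-2\varepsilon$, and continue linearly up to $h(c)=\varepsilon$. Then $h\le r$. Since $V\ge r(U)$ almost surely, the first alternative holds.

The same construction applies to $(1-V,1-U)$ and gives a function $\tilde h$ on $[0,c]$. Extend $h$ to $[c,1]$ by $h(1-\tilde h(s))=1-s$. Property (6) for $\tilde h$ then reads

$$P(c\le W<U)=0\quad\text{or}\quad 2(1-b)\le P(W>b,\,U\le c)\ \text{ for all }b\ge c. \tag{7}$$

Since $P(U\ge c,W\le c)=0$, we have $p\le p_1+p_2$, where

$$p_1=P((U,W)\in A,\ U<c),\qquad p_2=P((U,W)\in A,\ W>c).$$

Under the first alternative in (6), $p_1=0$. Under the second, let $a=\sup\{w:(c,w)\in A\}\le c$, with $a=0$ if this set is empty. Then $p_1\le h(a)$ and $q\ge P(W\ge c,U<a)\ge2h(a)$. In both cases $p_1\le q/2$.

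Likewise, under the first alternative in (7), $p_2=0$. Under the second, let $b=\inf\{u:(u,c)\in A\}\ge c$, with $b=1$ if this set is empty. Then $p_2\le1-b$ and $q\ge P(W>b,U\le c)\ge2(1-b)$. Hence $p_2\le q/2$, and $p\le q$. ∎

To end this section, we consider the Archimax copulas of Capéraà et al. (2000), which include the strict Archimedean copulas and all extreme value copulas. They have the form

$$C(u,v)=\psi\big(\ell(\psi^{-1}(u),\psi^{-1}(v))\big).$$

Here $\psi:[0,\infty)\to(0,1]$ is a convex decreasing bijection. The function $\ell$ is convex and homogeneous of degree one, with $\max\{x,y\}\le\ell(x,y)\le x+y$, and so it is increasing in each argument. The natural distortions are $h_\lambda(u)=\psi(\lambda\psi^{-1}(u))$ for $\lambda>0$. For these, (2) reduces to the monotonicity of one function.

**Theorem 9.** *Let $C$ be an Archimax copula. If*

$$L_\lambda(s)=\ell(1,\lambda s)-\ell(s,\lambda)\quad\text{is increasing on }[0,1], \tag{8}$$

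*then $\Delta(C,h_\lambda)=0$. If the right derivative $\psi'(0)$ is finite, then (8) is also necessary. In that case the valid values of $\lambda$ form a half-line $[\lambda^*,\infty)$, possibly empty, where $\lambda^*\ge1$ depends only on $\ell$.*

*Proof.* Fix $x>0$. For $0\le y\le x$, put $p(y)=\ell(x,\lambda y)$ and $q(y)=\ell(y,\lambda x)$. Then $p(y)-q(y)=xL_\lambda(y/x)$, and

$$D(\psi(x),\psi(y))=\psi(\lambda x)-\psi(x)+\psi(p(y))-\psi(q(y)). \tag{9}$$

Assume (8). Since $L_\lambda(1)=0$, the function $p-q$ is increasing and nonpositive. For $y<y'\le x$, the monotonicity and then the convexity of $\psi$ give

$$\psi(p(y))-\psi(p(y'))\ge\psi(p(y))-\psi\big(p(y)+q(y')-q(y)\big)\ge\psi(q(y))-\psi(q(y')).$$

So (9) decreases in $y$, which means that $D(a,b)$ increases in $b$. Note that $D(a,1)=0$. With $b_{n+1}=1$, the value of a chain is therefore $\sum_{i=1}^n\{D(a_i,b_i)-D(a_i,b_{i+1})\}\le0$.

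Conversely, assume that $\Delta(C,h_\lambda)=0$ and that $\psi'(0)$ is finite. Since $L_\lambda(0)=1-\lambda$, formula (9) gives

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}D(\psi(\varepsilon x),\psi(\varepsilon y))=\psi'(0)\,x\,\{L_\lambda(y/x)-L_\lambda(0)\}.$$

Fix $0<r<1$ and $0<s\le1$, and use the chain $a_i=\psi(\varepsilon r^i)$, $b_i=\psi(\varepsilon sr^i)$, $1\le i\le n$. Its value is nonpositive and $\psi'(0)<0$. Letting $\varepsilon\downarrow0$, we obtain

$$\{L_\lambda(s)-L_\lambda(0)\}\sum_{i=1}^nr^i\ \ge\ \{L_\lambda(rs)-L_\lambda(0)\}\sum_{i=1}^{n-1}r^i .$$

As $n\to\infty$, this gives $L_\lambda(s)\ge L_\lambda(rs)$, and (8) follows by continuity.

Finally, $h_\lambda$ decreases in $\lambda$, so by (3) any value above a valid one is valid. Condition (8) is closed in $\lambda$, and it forces $1-\lambda=L_\lambda(0)\le L_\lambda(1)=0$. ∎

The derivative $\psi'(0)$ is finite for the Clayton and Frank generators, and for $\psi(x)=e^{-x}$, which gives the extreme value copulas. In the Archimedean case $\ell(x,y)=x+y$, we have $L_\lambda(s)=(\lambda-1)(s-1)$. Hence $\lambda^*=1$, as in Montes et al. (2020).

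## 3 Stochastic dominance under an unknown copula

In this section we fix the marginals and let the copula be arbitrary. The classical bounds of Makarov (1981) treat $P(X-Y>t)$ and $P(Y-X>t)$ separately, whereas we need their difference under a single copula. For $t=0$ and finitely many ordered categories, the sharp bound is due to Lu et al. (2020), and the formula below extends theirs. Let

$$m_t(a)=P(X\le a)-P(Y<a-t).$$

**Theorem 10.** *For arbitrary marginals and $t\ge0$,*

$$\sup_C\{P(X-Y>t)-P(Y-X>t)\}=1-\sup_{b>a+2t}\{m_t(a)+m_t(b)\}.$$

*Consequently, $X\le_{\rm st:wj}Y$ under every copula if and only if the last supremum is at least $1$ for every $t\ge0$.*

*Proof.* Let $k(x,y)=1\{x-y>t\}+1\{x-y\ge-t\}$. The difference of probabilities equals $E[k(X,Y)]-1$. For $b>a+2t$,

$$k(x,y)\le1\{x>a\}+1\{y<a-t\}+1\{x>b\}+1\{y<b-t\}.$$

Indeed, if $x-y>t$, then one of the first two indicators and one of the last two equal $1$. If all four vanish, then $x-y\le a-b+t<-t$. Taking expectations gives $E[k(X,Y)]\le2-m_t(a)-m_t(b)$, which is the upper bound.

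For the lower bound we use the theorem of Egerváry (1931). For a square matrix $(k_{ij})$ of nonnegative integers, it provides a permutation $\pi$ and nonnegative integers $p_i,q_j$ such that $p_i+q_j\ge k_{ij}$ and $\sum_ik_{i\pi(i)}=\sum_ip_i+\sum_jq_j$. Apply it to $k_{ij}=k(x_i,y_j)$, where $x_i=F^{-1}(i/n)$, $y_j=G^{-1}(j/n)$ and $1\le i,j\le n-1$.

Let $C$ spread mass $1/n$ uniformly over each square $(\frac in,\frac{i+1}n]\times(\frac{\pi(i)-1}n,\frac{\pi(i)}n]$, and over $(0,\frac1n]\times(\frac{n-1}n,1]$. This is a copula. On the $i$-th square, $X\ge x_i$ and $Y\le y_{\pi(i)}$. Therefore

$$nE[k(X,Y)]\ge\sum_ip_i+\sum_jq_j .$$

Add a point $x_0<\min\{x_1,y_1-t\}$ with $p_0=0$; note that $k(x_0,y_j)=0$ for all $j$. Let $i_1$ and $i_2$ be the largest indices with $p_{i_1}=0$ and $p_{i_2}\le1$, and put $a=x_{i_1}$. If $x_{i_2}>a+2t$, put $b=x_{i_2}$. Otherwise choose $b>a+2t$ so that no $y_j$ lies in $(a+t,b-t)$. In both cases $b\ge x_{i_2}$, so

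$$\sum_ip_i\ge(n-1-i_1)+(n-1-i_2)\ge n\{2-F(a)-F(b)\}-2 .$$

If $y_j<a-t$, then $k(a,y_j)=2$, so $q_j\ge2$. If $y_j<b-t$, then $k(a,y_j)\ge1$ or $k(x_{i_2},y_j)=2$, so $q_j\ge1$. For any $z$, at least $nP(Y<z)-1$ of the $y_j$ are smaller than $z$. Hence

$$\sum_jq_j\ge n\{P(Y<a-t)+P(Y<b-t)\}-2 .$$

Adding the two bounds gives $E[k(X,Y)]\ge2-m_t(a)-m_t(b)-4/n$. The result follows on letting $n\to\infty$. ∎

## 4 An application in risk analysis

Suppose that $X$ and $Y$ are the losses of two lines of business. The relation $X\le_{\rm st:wj}Y$ says that, for any margin, $X$ is no more likely to exceed $Y$ by that margin than the other way round. As Belzunce and Martínez-Riquelme (2023) observe, the relation passes to two portfolios that differ only in the replacement of $Y$ by $X$. We now compute how far apart the marginals must be in two models.

**Example 11.** The asymmetric logistic copula of Tawn (1988) has $\psi(x)=e^{-x}$ and

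$$\ell(x,y)=(1-\alpha)x+(1-\beta)y+\|(\alpha x,\beta y)\|_\theta ,$$

where $0<\alpha,\beta<1$ and $1<\theta\le\infty$. The case $\theta=\infty$ is the Marshall–Olkin copula. Here $h_\lambda(u)=u^\lambda$. Let $\rho$ be the derivative of $z\mapsto\|(1,z)\|_\theta$, which is nonnegative and increasing, with $\rho(0+)=0$. Almost everywhere,

$$L_\lambda'(s)=\lambda(1-\beta)-(1-\alpha)+\lambda\beta\,\rho\Big(\frac{\lambda\beta s}\alpha\Big)-\alpha\,\rho\Big(\frac{\alpha s}{\lambda\beta}\Big).$$

The last two terms have a nonnegative sum if $\lambda\beta\ge\alpha$. If $\alpha\le\beta$, this holds for all $\lambda\ge1$, and letting $s\to0$ shows that

$$\lambda^*=\frac{1-\alpha}{1-\beta}\quad\text{for every }\theta .$$

Now let $\alpha>\beta$ and $\theta=\infty$, so that $\rho(z)=1\{z>1\}$. All $\lambda\ge\alpha/\beta$ are valid. For $1\le\lambda<\alpha/\beta$, the minimum of $L_\lambda'$ is $\lambda(1-\beta)-1$. Therefore

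$$\lambda^*=\min\Big\{\frac\alpha\beta,\ \frac1{1-\beta}\Big\},$$

which gives the value $5/4$ in Example 1. In that example, suppose that the losses have Fréchet marginals with tail index $3$. Both joint orders then hold once the scale of $Y$ is at least $(5/4)^{1/3}\approx1.077$ times the scale of $X$.

**Example 12.** Let $X$ and $Y$ be exponential with rates $\mu>1$ and $1$, and let the copula be unknown. The maximum of $F-G$ is attained at $z=\log\mu/(\mu-1)$ and equals $(1-1/\mu)\mu^{-1/(\mu-1)}$. Let $\mu_0\approx4.40$ be the rate at which this maximum is $1/2$. We claim that $X\le_{\rm st:wj}Y$ under every copula if and only if $\mu\ge\mu_0$.

Necessity is the case $t=0$ of Theorem 10. For sufficiency we may take $\mu=\mu_0$, since $m_t$ increases with $\mu$. By continuity we may also take $b=a+2t$. For $t\le z/2$, choose $a=z-t$. Then

$$m_t(a)+m_t(b)=e^{-\mu z}\{\mu(1+e^{2t})-2\cosh(\mu t)\}.$$

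This equals $1$ at $t=0$, and it increases as long as $\sinh(\mu t)\le e^{2t}$. The last inequality holds on $[0,z/2]$, because $4<\mu_0<4.5$ gives $(\mu-2)z/2<0.6<\log2$.

For $t\ge z/2$, choose $a=t$. The required inequality becomes $e^{-(\mu-2)t}+e^{-(3\mu-2)t}\le1$. It holds at $t=z/2$, where the two choices of $a$ agree, and its left side is decreasing. This proves the claim.

## 5 Conclusions and future research

We have replaced a sufficient condition for the weak joint stochastic dominance, valid only for symmetric copulas, by a necessary and sufficient condition valid for all copulas and all distortions. The same condition gives the stronger joint stochastic order, and when it fails, $\Delta(C,h)$ is the exact size of the worst violation. The following questions are not settled here.

**1. Optimal distortions:** The distortions constructed in Theorem 8 are not optimized, and Theorem 9 is exact only within the family $h_\lambda$. It would be useful to describe all the maximal valid distortions of a given copula.

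**2. Partial knowledge of the copula:** Theorem 4 is exact for a class of marginals, and a particular pair can be ordered even when $\Delta(C,h)>0$. Theorem 10 is exact for a particular pair when nothing is known about the copula. We do not have a closed form for the intermediate case, in which the copula is only known to be symmetric.
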